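# Reducing nest-free hyper parametric timed CTL to PTCTL: a short proof, with corrected definitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waga and André reduce model checking and parameter synthesis for Nest-Free Ext-HyperPTCTL over parametric timed automata to the same problems for PTCTL, using self-composition and observers. We give a short, self-contained correctness proof. A path assignment is a table whose rows are the assigned paths and whose columns form a path of the self-composition. Each such path has exactly one extension to the observers, up to idle loops. These two correspondences settle both quantifiers and both directions at once. The proof covers all automata, all nest-free formulas and all parameter valuations, in dense and in discrete time. It uses four conventions, on idling, initial locations, simultaneous edges and rising propositions, that differ from the printed definitions. For each of them, we show that the original statement fails if the printed version is kept.

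## 1 Introduction

A parametric timed automaton (PTA) [AHV93] is a timed automaton [AD94] in which some timing constants are unknown. The logic PTCTL [BDR08] allows unknown constants in the specification as well, but it follows only one execution at a time. Requirements such as opacity compare several executions.

To express such requirements, Waga and André [WA24] defined Ext-HyperPTCTL. Its temporal operators quantify over several paths. Its extended predicates refer to how often a proposition has become true (COUNT) and to how long ago it last did so (LAST). A formula is *nest-free* if no temporal operator lies inside another. For a PTA $\mathcal A$ and a formula $\psi$, two problems are of interest:

- *synthesis*: describe the set of parameter valuations $v$ such that $\mathcal A\models_v\psi$;
- *model checking*: decide whether this set is non-empty.

The main theorem of [WA24] reduces both problems, for nest-free formulas, to PTCTL. It has two steps:

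$$
\mathcal A\models_v\psi
\iff \mathcal A^n\models_v\psi'
\iff \mathcal A^n\times\mathcal O_{\psi'}\models_v\psi'_{\mathrm{noext}} .
$$

The first step replaces $n$ path variables by $n$ copies of $\mathcal A$. The second replaces the extended predicates by propositions, which are maintained by observer automata $\mathcal O_{\psi'}$. The semi-algorithms and the decidability results of [WA24] rest on this theorem.

Taken literally, the definitions printed in [WA24] make these equivalences false in some corner cases. We therefore prove them under four conventions, stated in Section 4.3. None of them restricts the automaton or the formula.

### 1.1 Contributions

1. We prove the first equivalence by showing that its two sides quantify over the same tables (Section 5.1).
2. We prove the second by showing that the observers follow the system in exactly one way (Section 5.2). Together, the two steps give a single PTCTL instance for each nest-free formula (Section 5.3).
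3. We justify each convention by a counterexample with two locations (Appendix A).

The proofs use no external result.

## 2 Related works

### 2.1 The original proof

The logic, the reduction and the observers are due to [WA24], and we know of no other correctness proof. There, self-composition is handled by three lemmas. The first builds a path of $\mathcal A^n$ from an assignment by recursion. The second builds an assignment from a path. The third transports pairs of suffixes in both directions, tracking how the indices of edges shift. Four implications are then derived separately, one for each quantifier and direction. The observers require a correctness lemma, a completeness lemma and another transfer of suffixes.

Our main simplification is to describe a suffix by the set of events that it has left behind. Such a set is an initial segment of the columns of a table. No reindexing is then needed, and the until operator is evaluated on the same ordered set on both sides.

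### 2.2 Self-composition and observers

Self-composition comes from information-flow security [BDR11]. It is applied to HyperLTL in [CFK+14] by zipping traces together, and to PTAs in [ALMS22]. In [HZJ18], timed words are aligned by inserting silent events, which play the role of our blanks. Timestamps there increase strictly, whereas here a path may take several edges at one date.

The correspondence between total preorders on events and sequences of simultaneous steps is folklore in concurrency theory; see [JL11]. Viewing a global state as a downward-closed set of events is the idea of a consistent cut [Mat89]. Observers for timed automata are studied in [ABBL03]. The clocks used for LAST are event-recording clocks, whose values are determined by the observed behavior [AFH99].

## 3 Preliminaries

### 3.1 Parametric timed automata

The time domain $\mathbb T$ is $\mathbb R_{\ge0}$ or $\mathbb N$. A *valuation* $v$ maps a finite set $\mathbb P$ of parameters to $\mathbb Q_{\ge0}$. The symbol $\bowtie$ ranges over $\{<,\le,=,\ge,>\}$.

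A *PTA* has finite sets of propositions $\Sigma$, locations, initial locations, clocks and edges. Each location has a label, which is a subset of $\Sigma$, and an invariant. Each edge has a source, a guard, a set of clocks to reset and a target. Guards and invariants are constraints on the clocks and parameters. Their shape plays no role below.

Fix $v$. A *state* consists of a location and of clock values in $\mathbb T$. It is *valid* if it satisfies the invariant of its location. It is *initial* if it is valid, its location is initial and its clocks are zero. An edge is *enabled* in a state that is at its source and satisfies its guard.

**Definition 1 (Paths and positions).** A *schedule* is a finite or infinite sequence $(t_1,e_1),(t_2,e_2),\dots$ of edges with dates $0=t_0\le t_1\le t_2\le\cdots$ in $\mathbb T$. If it is infinite, its dates must tend to infinity. If it has finite length $m$, we put $t_{m+1}=\infty$.

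Its *positions* are the pairs $(k,t)$ with $t\in\mathbb T$ and $t_k\le t\le t_{k+1}$. They are linearly ordered by componentwise comparison. Given a start state $s$, the state at $(k,t)$ is obtained by letting time run until $t$ and performing $e_1,\dots,e_k$ at their dates.

The schedule is a *path* from $s$ if each edge $e_{k+1}$ is enabled at $(k,t_{k+1})$ and the state at every position is valid.

A proposition $\sigma$ *rises* on an edge if it labels the target but not the source. At position $(k,t)$, the value $\mathit{COUNT}(\sigma)$ is the number of rises of $\sigma$ among $e_1,\dots,e_k$. The value $\mathit{LAST}(\sigma)$ is $t$ minus the date of the last of these rises, or $t$ if there is none.

### 3.2 Products

**Definition 2 (Product).** Let $\mathcal B_1,\dots,\mathcal B_m$ be PTAs with disjoint sets of clocks. A location of $\mathcal B_1\times\dots\times\mathcal B_m$ is a tuple of locations whose labels agree on shared propositions. Its label is the union of their labels, and its invariant is the conjunction of their invariants. It is initial if all of them are.

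An edge is given by a *column* of $m$ entries, not all blank, where entry $i$ is a blank or an edge of $\mathcal B_i$. The column performs its edges simultaneously and leaves the factors with a blank unchanged. It is enabled if all its edges are enabled and the resulting tuple is a location of the product.

A schedule of a product is thus a sequence of dated columns, which we call a *table*.

The *self-composition* $\mathcal A^n$ is the product of $n$ copies of $\mathcal A$ that share their parameters but no clock or proposition. We write $\sigma^i$ for the proposition $\sigma$ of copy $i$. As initial locations of $\mathcal A^n$, we keep only the tuples $(\ell,\dots,\ell)$ with $\ell$ initial.

## 4 Nest-Free Ext-HyperPTCTL

### 4.1 Syntax

**Definition 3 (Formulas [WA24]).** Let $a,b$ range over propositions $\sigma_{\pi_i}$ indexed by a path variable. An *extended predicate* $\xi$ has one of three forms:

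- $\mathit{LAST}(a)-\mathit{LAST}(b)\bowtie lt$, where $lt$ is an integer linear term over $\mathbb P$;
- $\sum_a\alpha_a\mathit{COUNT}(a)\bowtie d$, where $\alpha_a,d\in\mathbb N$ (a *threshold* predicate);
- $\big(\sum_a\alpha_a\mathit{COUNT}(a)\big)\bmod N\bowtie d$, where $\alpha_a\in\mathbb Z$, $d\in\mathbb N$ and $N\ge1$ (a *modular* predicate).

Boolean formulas $\beta$, temporal formulas $\varphi$ and top-level formulas $\psi$ are given by

$$
\begin{aligned}
\beta&::=\top\mid a\mid\xi\mid\neg\beta\mid\beta\vee\beta\\
\varphi&::=\exists\pi_1,\dots,\pi_n.\ \beta\,\mathcal U_{\bowtie\gamma}\,\beta\ \mid\ \forall\pi_1,\dots,\pi_n.\ \beta\,\mathcal U_{\bowtie\gamma}\,\beta\\
\psi&::=\varphi\mid p\bowtie lt_{\ge0}\mid\neg\psi\mid\psi\vee\psi\mid\tilde\exists p\,\psi .
\end{aligned}
$$

Here $n\ge1$, $\gamma\in\mathbb P\cup\mathbb N$, $p\in\mathbb P$, and $lt_{\ge0}$ is a linear term over $\mathbb P$ with coefficients in $\mathbb N$.

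We call the formulas $a$ and $\xi$ *atoms*. An atom with an unbound path variable is false in [WA24], so we assume that there is none. Formulas with a single path variable belong to Ext-PTCTL. If they also have no extended predicate, they belong to PTCTL.

### 4.2 Semantics

**Definition 4 (Path assignments and cuts).** Let $\rho_1,\dots,\rho_n$ be paths from a state $s$. The *event* $(i,j)$ is the $j$-th dated edge of $\rho_i$. A *path assignment* from $s$ consists of these paths and of a total preorder $\trianglelefteq$ on their events, with strict part $\lhd$, such that:

- **(A1)** if $j<j'$, then $(i,j)\lhd(i,j')$;
- **(A2)** if $(i,j)\trianglelefteq(i',j')$, then the date of $(i,j)$ is at most that of $(i',j')$.

A *cut* is a tuple $(k_1,\dots,k_n,t)$ such that:

- **(C1)** $(k_i,t)$ is a position of $\rho_i$ for every $i$;
- **(C2)** $(i,k_i)\lhd(i',k_{i'}+1)$ for all $i,i'$ such that both events exist.

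Its date is $t$. Cuts are ordered componentwise.

A cut specifies what [WA24] calls a suffix of the assignment: $t$ time units have passed, and $k_i$ edges have been removed from $\rho_i$. That paper also requires events with smaller dates to come first, which follows from (A2) and totality.

**Definition 5 (Satisfaction).** At a cut, $\sigma_{\pi_i}$, $\mathit{COUNT}(\sigma_{\pi_i})$ and $\mathit{LAST}(\sigma_{\pi_i})$ are evaluated at position $(k_i,t)$ of $\rho_i$. An assignment satisfies $\beta_1\,\mathcal U_{\bowtie\gamma}\,\beta_2$ if

> **(U)** some cut $x$ with date $t\bowtie v(\gamma)$ satisfies $\beta_2$, and every cut $y<x$ satisfies $\beta_1$.

An existential (resp. universal) temporal formula holds at $s$ if (U) holds for some (resp. every) assignment from $s$. We write $\mathcal A\models_v\varphi$ if $\varphi$ holds at an initial state.

At the top level, comparisons of parameters and Boolean connectives have their usual meaning. The formula $\tilde\exists p\,\psi$ holds under $v$ if $\psi$ holds under some valuation that agrees with $v$ outside $p$.

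For $n=1$, an assignment is just a path, and its cuts are its positions.

**Remark 6 (Repetitions).** Condition (U) depends only on an ordered set whose points carry a date and truth values for the atoms. It is unchanged if points are replaced by finitely many consecutive copies, because a witness $x$ can be moved to its first copy. In particular, it is unchanged by taking an *idle loop*, that is, a self-loop with no guard and no reset.

### 4.3 Conventions

Our definitions depart from the letter of [WA24] in four places.

- **(D1) A path may end by waiting forever.** The printed definition demands infinitely many edges. However, the original proof treats every projection of a path of $\mathcal A^n$ as a path, and discards idle loops as irrelevant. Both steps hold under (D1).
- **(D2) The copies in $\mathcal A^n$ start in the same location**, as the quantified paths do. The printed product allows any tuple of initial locations. The two versions coincide if $\mathcal A$ has one initial location.
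- **(D3) For cuts, $y<x$ means $y\le x$ and $y\ne x$.** The printed relation demands that *every* path advance from $y$ to $x$. The original suffix lemma identifies it with the strict order on the product, which is (D3).
- **(D4) Every switch from false to true is a rise.** This is the verbal definition in [WA24], and it is what the observers count. The formal definition looks back over a time window, and so overlooks a fall and a rise at the same date.

Appendix A shows that reverting any one of these conventions breaks the reduction.

## 5 Reduction to PTCTL

### 5.1 Removing path variables by self-composition

Let $\mathit{reduce}^n$ replace the block $\pi_1,\dots,\pi_n$ by a single variable $\pi$, and every $\sigma_{\pi_i}$ by $\sigma^i_\pi$, including inside extended predicates.

**Theorem 7 (Self-composition).** *Under (D1)–(D4), for every PTA $\mathcal A$, every valuation $v$ and every nest-free temporal formula $\varphi$ with $n$ path variables,*

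$$\mathcal A\models_v\varphi\iff\mathcal A^n\models_v\mathit{reduce}^n(\varphi).$$

*Proof.* Fix an initial state $s$ of $\mathcal A$. We identify the assignments from $s$ with the paths of $\mathcal A^n$ from $(s,\dots,s)$. Guards and invariants enter only in the third step, so until then the $\rho_i$ are arbitrary schedules.

*Assignments are tables.* Group the events into the equivalence classes of $\trianglelefteq$. By (A1), a class contains at most one event of each $\rho_i$. By (A2), all its events have the same date. A class is therefore a dated column. Only finitely many events occur up to any given date, so (A2) lets us list the classes as $K_1\lhd K_2\lhd\cdots$. Their dates $t_1\le t_2\le\cdots$ diverge if the list is infinite. This list is a table, and its $i$-th row, without the blanks, is $\rho_i$.

Conversely, the rows of any table are schedules, and the order of its columns satisfies (A1) and (A2). These two readings are mutually inverse.

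*Cuts are positions.* Given $(k_1,\dots,k_n,t)$, let $D=\{(i,j)\mid 1\le j\le k_i\}$ be the set of past events. By (A1), condition (C2) says that every event in $D$ strictly precedes every event outside $D$. Equivalently,

$$D=K_1\cup\dots\cup K_k\quad\text{for some }k\ge0 .$$

Condition (C1) says that the events in $D$ have dates at most $t$ and that the others have dates at least $t$. Equivalently, $t_k\le t\le t_{k+1}$.

The cuts are therefore exactly the positions $(k,t)$ of the table, where $k_i$ is the number of edges in row $i$ of the first $k$ columns. The two orders agree, since both compare the dates and compare the sets $D$ by inclusion.

*Paths and atoms agree.* The copies have disjoint clocks, and a blank has no effect. Hence the state of the table at $(k,t)$ is the tuple of the states of the $\rho_i$ at $(k_i,t)$. This tuple is valid exactly when its components are. Since the copies share no proposition, a column is enabled exactly when its edges are.

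Every edge of $\rho_i$ lies in a column. Every position of $\rho_i$ occurs as some $(k_i,t)$, because the blanks in row $i$ only subdivide the waiting intervals of $\rho_i$, including a final unbounded one. So the table is a path from $(s,\dots,s)$ if and only if every $\rho_i$ is a path from $s$.

Finally, $\sigma^i$ holds at $(k,t)$ exactly when $\sigma$ holds at $(k_i,t)$ in $\rho_i$. It rises on a column exactly when $\sigma$ rises on entry $i$. The values of COUNT and LAST therefore agree, and so do all atoms.

Thus $\varphi$ at $s$ and $\mathit{reduce}^n(\varphi)$ at $(s,\dots,s)$ apply the same quantifier to the same tables, and test the same condition (U). The initial states of $\mathcal A^n$ are precisely these tuples $(s,\dots,s)$. ∎

### 5.2 Removing extended predicates by observers

Only one path variable remains, so we omit it. The following are the observers of [WA24], in a uniform notation.

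**Definition 8 (Observers).** The observer of an extended predicate $\xi$ watches a set $W\subseteq\Sigma$. Its propositions are those of $W$ and a fresh one named $\xi$. A location is a pair $(X,q)$, where $X\subseteq W$ and $q$ is a memory value. It is labeled by $X$, and also by $\xi$ if $q$ is *accepting*. For an edge leading from $X$ to $X'$, we write $R=X'\setminus X$.

*Counting predicates.* Let $W=\Sigma$. Let $h(x)=\min(x,d+1)$ for a threshold predicate, and $h(x)=x\bmod N$ for a modular one. There are no clocks or invariants.

- The memory is a map $q\colon\Sigma\to h(\mathbb N)$. It is accepting if $\xi$ is true with $q(\sigma)$ in place of each $\mathit{COUNT}(\sigma)$.
- The initial locations are those with $q=0$.
- From $(X,q)$, there is one unguarded edge for each $X'\subseteq W$. It replaces $q(\sigma)$ by $h(q(\sigma)+1)$ for each $\sigma\in R$.

*The predicate $\mathit{LAST}(\sigma)-\mathit{LAST}(\sigma')\bowtie lt$.* Let $W=\{\sigma,\sigma'\}$, with clocks $c_\sigma$ and $c_{\sigma'}$. Let $g$ be the constraint $c_\sigma-c_{\sigma'}\bowtie lt$, and let $g_R$ be $g$ with $0$ substituted for the clocks of $R$.

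- The memory is a truth value. It is accepting if it is true.
- From $(X,q)$, there are edges for each $X'\ne X$. If $R=\emptyset$, a single unguarded edge keeps $q$. Otherwise, two edges reset the clocks of $R$: one has guard $g_R$ and sets $q$ to true, and the other has guard $\neg g_R$ and sets $q$ to false.
- The initial locations are extra copies of the locations $(X,q)$, with the same outgoing edges and no incoming ones. A copy has invariant $0\bowtie lt$ if $q$ is true, and its negation otherwise. No other location has an invariant.

We write $\mathcal B\times\mathcal O_\psi$ for the product of a PTA $\mathcal B$ with the observers of all extended predicates in $\psi$. The PTCTL formula $\psi_{\mathrm{noext}}$ is $\psi$ with these predicates read as propositions.

**Theorem 9 (Observers).** *Under (D1)–(D4), for every PTA $\mathcal B$, every valuation $v$ and every nest-free top-level Ext-PTCTL formula $\psi$,*

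$$\mathcal B\models_v\psi\iff\mathcal B\times\mathcal O_\psi\models_v\psi_{\mathrm{noext}} .$$

*Proof.* The observer edges with $X'=X$ are idle loops. By Remark 6, we may delete them.

*Each path has exactly one extension.* By Definition 8, every observer now has the following properties.

1. For each $X\subseteq W$, it has exactly one initial state with first component $X$.
2. It never blocks a delay, since its invariants mention no clock.
3. In a state with first component $X$, it has exactly one enabled edge to each $X'\neq X$, and none to $X$. The target of that edge has no invariant.

In the product, $X$ must equal the label of $\mathcal B$ restricted to $W$. So an observer moves exactly when $\mathcal B$ changes this restriction, and it can then move in exactly one way. Forgetting the observers is therefore a bijection on initial states, and a bijection on the paths from corresponding initial states. Corresponding paths have the same positions, and $R$ is always the set of watched propositions that rise.

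*The label $\xi$ is present exactly when the predicate $\xi$ holds.* For a counting predicate, we have $h(0)=0$ and $h(h(x)+1)=h(x+1)$. Hence $q(\sigma)=h(\mathit{COUNT}(\sigma))$ at every position. In the modular case, applying $h$ to the counts preserves the sum modulo $N$. In the threshold case, the sum is preserved unless a count with a positive coefficient exceeds $d$, and then both sums exceed $d$. In both cases, $q$ is accepting exactly when $\xi$ holds.

For a LAST predicate, each clock starts at zero and is reset exactly when its proposition rises. So $c_\sigma=\mathit{LAST}(\sigma)$ and $c_{\sigma'}=\mathit{LAST}(\sigma')$, and $\xi$ is equivalent to $g$. The memory $q$ is always the truth value of $g$. This holds initially by the invariant. It holds after a rise because $g_R$ evaluates $g$ after the reset. Delays and other edges change neither $q$ nor $c_\sigma-c_{\sigma'}$.

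Condition (U) thus has the same value on corresponding paths. This proves the equivalence for every temporal subformula of $\psi$ and every $v$. The top-level connectives, including $\tilde\exists p$, preserve equivalences that hold for every $v$. ∎

### 5.3 The full reduction

**Theorem 10 (Reduction to PTCTL).** *Assume (D1)–(D4), in dense or discrete time. Let $\mathcal A$ be a PTA, and let $\psi$ be a Nest-Free Ext-HyperPTCTL formula with at most $n\ge1$ path variables in each block. Pad every block to $\pi_1,\dots,\pi_n$ with unused variables, and let $\psi'$ be the image of the result under $\mathit{reduce}^n$. Then, for every valuation $v$,*

$$\mathcal A\models_v\psi\iff\mathcal A^n\times\mathcal O_{\psi'}\models_v\psi'_{\mathrm{noext}} .$$

*In particular, synthesis and model checking for this logic reduce to synthesis and model checking for PTCTL.*

*Proof.* Consider a block padded from $m$ to $n$ variables. In the table of an assignment, delete the rows after the $m$-th, and then the columns that have become blank. For the atoms of the formula, this only removes repetitions of positions, so (U) is preserved by Remark 6. Every assignment of $m$ paths arises in this way, since we can fill the extra rows with copies of the first. Hence padding preserves the truth value under either quantifier.

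Theorem 7 now applies to every temporal subformula and every valuation, and gives $\mathcal A\models_v\psi\iff\mathcal A^n\models_v\psi'$. We conclude by Theorem 9 with $\mathcal B=\mathcal A^n$. The constructions are effective and do not depend on $v$. ∎

**Remark 11 (Variants).** The proofs also cover the following readings.

- The resulting PTCTL instance can be interpreted over paths with infinitely many edges. It suffices to add an idle loop to each of its locations and to apply Remark 6.
- Instead of (D1), one may keep all paths infinite and require that, in the products, every copy of $\mathcal A$ move infinitely often. Our correspondences preserve the edges of each copy, so they restrict to these paths.
- Instead of (D2), Theorem 7 may keep all tuples of initial locations if each quantified path chooses its own initial state. Its proof works for any tuple of start states.
- The relation $\mathcal A\models_v\varphi$ may refer to every initial state rather than to some, since the initial states correspond bijectively.

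### 5.4 Worked example

Let $\mathcal A$ have an unlabeled initial location and a location labeled $H$, with an unguarded edge $u$ into the latter and an unguarded edge $w$ back. Take $\rho_1=(1,u),(3,w)$ and $\rho_2=(1,u),(3,w),(4,u)$. Let $\rho_1$ move first at date 1, and let the two events at date 3 be tied. The table, with the values reached after each column, is:

| | $K_1$ | $K_2$ | $K_3$ | $K_4$ |
|---|---|---|---|---|
| date | 1 | 1 | 3 | 4 |
| row 1 | $u$ | – | $w$ | – |
| row 2 | – | $u$ | $w$ | $u$ |
| label | $\{H^1\}$ | $\{H^1,H^2\}$ | $\emptyset$ | $\{H^2\}$ |
| $\mathit{LAST}(H^1)-\mathit{LAST}(H^2)$ | $-1$ | $0$ | $0$ | $3$ |

The cuts at date 1 are $(0,0,1)$, $(1,0,1)$ and $(1,1,1)$. They are the positions $(0,1)$, $(1,1)$ and $(2,1)$ of the table. The tuple $(2,1,3)$ is not a cut, because it splits $K_3$. On $K_4$, the observer of $\mathit{LAST}(H^1)-\mathit{LAST}(H^2)>p$ tests $c_{H^1}>p$, that is, $3>p$. It keeps the answer forever, since nothing rises afterwards.

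## 6 Conclusion and perspectives

Under (D1)–(D4), the reduction of [WA24] follows from two facts. Path assignments and paths of the self-composition are the same tables, and each table determines the behavior of the observers. The decidability results of [WA24] combine this reduction with earlier theorems on PTCTL and PTAs; we have not revisited that step.

Our proof does not cover nested path quantifiers. An inner quantifier adds rows to a table whose existing rows are already fixed into the future, and a state of $\mathcal A^n$ does not record that future. Handling such formulas would require a further idea.

## A Counterexamples to the printed definitions

Each example reverts one convention. Time is dense. The automaton $\mathcal A$ has locations $\ell_0$ and $\ell_1$, no guards, and one clock $c$ that every edge resets. The proposition $\sigma$ labels only $\ell_1$. There is no invariant unless we state one.

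**Example 12 (Without D1).** Let $\ell_0$ be initial, with a self-loop and an edge to $\ell_1$, and let no edge leave $\ell_1$. No path with infinitely many edges visits $\ell_1$, so

$$\exists\pi_1,\pi_2.\ \top\,\mathcal U_{\ge0}\,\sigma_{\pi_1}$$

is false. In $\mathcal A^2$, the first copy can move to $\ell_1$ while the second loops at dates $1,2,3,\dots$. The reduced formula is therefore true.

**Example 13 (Without D2).** Let both locations be initial, each with a self-loop, and let there be no other edge. Two paths from the same state always agree on $\sigma$, so

$$\exists\pi_1,\pi_2.\ \top\,\mathcal U_{\ge0}\,(\sigma_{\pi_1}\wedge\neg\sigma_{\pi_2})$$

is false at both initial states. The reduced formula is true at $(\ell_1,\ell_0)$. If satisfaction refers to every initial state, negating the right operand gives a counterexample instead.

**Example 14 (Without D3).** Let $\ell_0$ be initial, with an edge to $\ell_1$, and let both locations have a self-loop. Consider

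$$\exists\pi_1,\pi_2.\ (\neg\top)\,\mathcal U_{=0}\,\sigma_{\pi_1}.$$

Let $\rho_1$ move to $\ell_1$ at date 0, and let $\rho_2$ take its first edge at date 1. The cut $(1,0,0)$ satisfies $\sigma_{\pi_1}$. No cut is strictly earlier on *both* paths, so the formula is true. In $\mathcal A^2$, every position satisfying $\sigma^1$ comes strictly after the first position, where $\neg\top$ fails. The reduced formula is therefore false.

**Example 15 (Without D4).** Let $\ell_1$ be initial, with edges to and from $\ell_0$, and give $\ell_0$ the invariant $c\le0$. Every fall of $\sigma$ is undone at the same date. If a rise requires $\sigma$ to be false throughout a preceding window of positive length, then $\sigma$ never rises, and

$$\exists\pi.\ \top\,\mathcal U_{\ge0}\,\big(\mathit{COUNT}(\sigma_\pi)\ge1\big)$$

is false. The observer counts the return to $\ell_1$, so the translated formula is true.
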